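# A short proof of granular detection in large panels, with a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brownlees and Mesters (2021) detect granular series by ranking the column norms of the inverse covariance matrix and cutting the ranking at the largest consecutive ratio. We give a short elementary proof of their ranking theorem, with or without common factors, under the loading condition used in their proofs. Their selection theorem is false as stated, and three series suffice for a counterexample. Under their stronger loading condition, our argument shows that the cut never omits a granular series. The cut is exact if the loadings are also not too concentrated, or if diagonal entries replace column norms. The sample versions hold with probability $1-O(n^{-\eta})$ for every $\eta>0$, given uniform covariance bounds, bounded moments of all orders, faster than polynomial mixing, and $T\ge cn^{1+\nu}$ observations on $n$ series for some $c,\nu>0$.

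*JEL classification:* C33, C38

*Keywords:* Granularity, Concentration matrix, Factor models, Strong mixing

## 1. Introduction

Shocks to a few firms or sectors can move a whole economy (Gabaix, 2011; Acemoglu et al., 2012). Brownlees and Mesters (2021), hereafter BM, propose to find such *granular* units from the inverse covariance, or concentration, matrix of a panel.

Their main result has two parts. The *ranking theorem* (BM Lemmas 1 and 3 and Corollary 1) says that the granular series have the largest column norms. The *selection theorem* (BM Lemmas 2 and 4 and Corollary 2) says that the largest ratio of consecutive ordered norms reveals their number, in the spirit of Ahn and Horenstein (2013).

We derive the population results from one lower bound on the diagonal of the concentration matrix. The bound follows from the Cauchy–Schwarz inequality and covers the models with and without factors at once. The sample results follow from a recursion for trace moments. Beyond textbook facts, we use only Davydov's covariance inequality.

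This proves the ranking theorem in full, under weaker conditions than those used in BM's proofs. We cannot do the same for the selection theorem, because it is false. We give a counterexample and prove three replacements. The first keeps the assumptions and the statistic, and concludes that no granular series is omitted. The second adds a condition on the loadings and obtains exact selection. The third obtains exact selection under the original assumptions by using diagonal entries.

The ratio criterion is also used by Ditzen and Ravazzolo (2022), with a regularized concentration matrix. Sánchez Gómez et al. (2025) define hubs through the separation and spread of column norms, and we organize our proof around similar quantities. A diagonal entry of the concentration matrix is an inverse residual variance. Our third replacement is therefore related to Parker and Sul (2016) and Kapetanios et al. (2021), who use residual variances from factor regressions. BM also mention that other functions of the concentration matrix could serve. We know of no earlier simplification or correction of their proofs.

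Section 2 sets out the problem and Section 3 states the results. Section 4 compares them with BM and gives the counterexamples. Section 5 concludes, and Appendix A contains the proofs.

## 2. The granular detection problem

Let $1\le k<n$. Split the $n$-vector $y_t$ into its first $k$ entries $u_t$, the granular series, and the remaining entries $v_t$. The model is

$$
u_t=\Lambda_1f_t+g_t,\qquad v_t=\Lambda_2f_t+\beta g_t+\epsilon_t, \tag{1}
$$

where $f_t$ holds $r\ge0$ common factors. The researcher knows neither $k$ nor the position of the granular series. Write $\Sigma=\operatorname{Var}(y_t)$ and $K=\Sigma^{-1}$.

Throughout, $M_i$ is the $i$th column of a matrix $M$, $\mu_i(M)$ is its $i$th largest eigenvalue, and $e_i$ is a coordinate vector. Norms are Euclidean or spectral.

A detection rule assigns positive scores $x_1,\dots,x_n$ to the series. It orders them as $x_{(1)}\ge\dots\ge x_{(n)}$ and maximizes $x_{(l)}/x_{(l+1)}$ over $1\le l<n$. We say that the scores

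- **rank** if $x_i>x_j$ whenever $i\le k<j$;
- **cover** if they rank and every maximizer is at least $k$;
- **select** if they rank and $k$ is the only maximizer.

BM use the scores $\|K_i\|$. We also consider the scores $K_{ii}$.

## 3. Methodology

### 3.1. Granular panel model with common factors

Regress the non-granular series on the granular ones, and set

$$
S=\operatorname{Var}(u_t),\qquad \Gamma=\operatorname{Cov}(v_t,u_t)S^{-1},\qquad X=\operatorname{Var}(v_t-\Gamma u_t).
$$

In BM's notation, $\Gamma=\hat\gamma$ and $X=\hat U\hat U'+\Sigma_\epsilon$. Without factors, $(S,\Gamma,X)=(\Sigma_g,\beta,\Sigma_\epsilon)$.

**Assumption 1.** The vectors $f_t,g_t,\epsilon_t$ have mean zero and are mutually uncorrelated, with covariance matrices $I_r$, $\Sigma_g\succ0$ and $\Sigma_\epsilon\succ0$. The matrix $\Gamma$ has rank $k$.

All of this is assumed by BM (for the rank, see their footnote 26). Let $s\in(0,1]$ be the largest number with $\Sigma_g\succeq sS$, so that $s=1$ when there are no factors. We measure the strength of the granular series by

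$$
B=s\,\mu_k(\beta'\beta).
$$

Let $\kappa$ and $\phi$ be the ratios of the largest to the smallest eigenvalue of $X$ and of $\Gamma'\Gamma$, respectively. Put

$$
\theta=\frac{\mu_1(X)}{\mu_k(S)},\qquad D=\kappa\phi+\theta,\qquad \rho=\max_j\frac{\|\Gamma'X^{-1}e_j\|}{\|X^{-1}\|}.
$$

**Theorem 1.** *Under model (1) and Assumption 1, $K$ exists and the following hold.*

*(a) If $B\ge\kappa^2\phi$, the column norms rank.*

*(b) If $B\ge\kappa^2\phi D^2$, the column norms cover.*

*(c) If $B\ge\kappa^2\phi D^2$ and $B\ge\kappa^2(1+\rho^2)$, the column norms select.*

*(d) If $B\ge\kappa$, the diagonal entries rank. If $B\ge\kappa D$, they select.*

The second condition in (c) limits the influence that can fall on one non-granular series. When $X$ is diagonal, $\rho$ is at most the largest row norm of $\Gamma$. Since $\phi D^2\ge1+2\theta$, the second condition follows from the first whenever $\rho^2\le2\theta$.

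### 3.2. Estimation

Let $\hat K=(T^{-1}\sum_{t=1}^Ty_ty_t')^{-1}$ and $z_t=\Sigma^{-1/2}y_t$. Let $\alpha(m)$ be the strong mixing coefficient of $\{z_t\}$. This is the supremum of $|\Pr(E\cap F)-\Pr(E)\Pr(F)|$ over dates $t$, events $E$ determined by the process up to $t$, and events $F$ determined by it from $t+m$ onward.

**Assumption 2.** The following hold with constants that do not depend on $n$.

(i) $\|\Sigma\|$, $\|\Sigma_g^{-1}\|$ and $\|\Sigma_\epsilon^{-1}\|$ are at most $C_0$.

(ii) For every $a\ge1$ there is a constant $C_a$ such that $\alpha(m)\le C_am^{-a}$ and $\mathrm E|x'z_t|^a\le C_a$ for all $m\ge1$, all $t$ and all unit vectors $x$.

(iii) $T\ge cn^{1+\nu}$ for some $c,\nu>0$.

**Lemma 1.** *Suppose $\mathrm Ez_tz_t'=I$ and Assumption 2(ii)–(iii) holds. For any fixed $\tau,\eta>0$, as $n\to\infty$,*

$$
\Pr\Big(\Big\|\frac1T\sum_{t=1}^Tz_tz_t'-I\Big\|>\tau\Big)=O(T^{-\eta}).
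$$

**Theorem 2.** *Let model (1) and Assumptions 1 and 2 hold. If the hypothesis of a statement in Theorem 1 holds for all large $n$, then for every $\eta>0$ its conclusion holds for $\hat K$ with probability $1-O(T^{-\eta})$, and hence with probability $1-O(n^{-\eta})$.*

## 4. Comparison to the original results

### 4.1. Assumptions

BM's conditions (iv) for ranking and (iv\*) for selection require, respectively,

$$
s_g\,\sigma_k(\beta'\beta)>\kappa\phi,\qquad s_g\,\sigma_k(\beta'\beta)>\kappa\phi^2(\kappa+\theta). \tag{2}
$$

Here $s_g=\mu_k(\Sigma_g)/\mu_1(S)$ in their model with factors, and $s_g$ is replaced by $1$ in their model without. In both cases $s_g\le s\le\sqrt s$. The second threshold is at least $\kappa\phi D$.

The symbol $\sigma_k(\beta'\beta)$ has two readings. BM's proofs, and their example after Assumption 1, use it as $\sqrt{\mu_k(\beta'\beta)}$. We take this to be the intended meaning. Then (2) gives $\sqrt B>\kappa\phi$ and $\sqrt B>\kappa\phi D$, which imply the hypotheses of Theorem 1(a) and (b).

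Read literally, the symbol equals $\mu_k(\beta'\beta)$. Example 2 below shows that the ranking theorem is then false. Under either reading, the two conditions in (2) imply the respective hypotheses of Theorem 1(d).

Assumption 2(i) makes explicit the uniformity in $n$ that BM leave implicit. It follows from their assumptions when $\Sigma_g$, $\Lambda_1$ and the variance of one non-granular shock stay fixed as $n$ grows. Indeed, they bound $\|\beta\|$, $\|\Lambda_2\|$ and the condition number of $\Sigma_\epsilon$, and that one variance lies between the extreme eigenvalues of $\Sigma_\epsilon$.

Assumption 2(ii) follows from the exponential-type bounds in their Assumption 3. Their sample size has order $n^{2/\gamma-1}$ with $\gamma<1$, so Assumption 2(iii) holds with $\nu=2/\gamma-2$. They write $T=O(n^{2/\gamma-1})$, but an upper bound alone would not even ensure that $\hat K$ exists.

Thus Theorems 1(a) and 2 contain BM's Lemmas 1 and 3 and Corollary 1. Their restriction on $\beta'\Lambda_2$ is not needed, and the exponent in the sample size no longer depends on the tails or the mixing rate.

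### 4.2. Counterexamples

**Example 1 (selection fails under either reading).** Take $n\ge3$, $k=1$, $r=0$, $\Sigma_g=4$, $\Sigma_\epsilon=I$ and $\beta=be_1$ with $b\ge2$. The thresholds in (2) are $1$ and $5/4$, so both conditions hold. We have

$$
K=\begin{pmatrix}b^2+\frac14&-b\\-b&1\end{pmatrix}\oplus I_{n-2}.
$$

The squared column norms are

$$
b^4+\tfrac32b^2+\tfrac1{16},\qquad b^2+1,\qquad 1,\ \dots,\ 1.
$$

The first is less than $(b^2+1)^2$. The largest consecutive ratio is therefore the second, although $k=1$. This contradicts BM's Lemma 2, however large $b$ is.

Now add a factor with $\Lambda_1=h$ and $\Lambda_2=he_2$ for a small fixed $h>0$. Only the leading $3\times3$ block of $\Sigma$ changes, so all the strict inequalities persist by continuity, uniformly in $n$. BM's Assumption 2(iii) holds because $\beta'\Lambda_2=0$. This contradicts their Lemma 4.

Finally, take the shocks Gaussian and independent over time. By Lemma 1 and (6) below, $\|\hat K-K\|\to0$ in probability. The estimated number of granular series is then $2$ with probability tending to one, contradicting their Corollary 2.

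The source of the error is BM's Proposition 2(v), which in this example would bound every entry of $\beta$ below by $\|\beta\|$ in absolute value. Note also that the example without the factor has $\kappa=1$ and $B=\rho^2$. It misses the extra condition in Theorem 1(c) only by the additive constant $1$.

**Example 2 (ranking fails under the literal reading).** Take $n\ge4$, $k=2$, $r=0$, $\Sigma_g=I_2$, $\beta=3(e_1,e_2)$ and $\Sigma_\epsilon=\operatorname{diag}(1,8,1,\dots,1)$. Then $\mu_2(\beta'\beta)=9>8=\kappa\phi$. However,

$$
\|K_2\|^2=(17/8)^2+(3/8)^2<10=\|K_3\|^2.
$$

### 4.3. Methods of proof

We share with BM the block formula (3) for $K$. From there they give four separate identification proofs, based on ten auxiliary inequalities and, for selection, eight comparisons of ratios.

With factors, they try to bound $\|\Gamma_i\|$ from below in terms of $\beta$. This brings in the restriction on $\beta'\Lambda_2$. It also leaves a gap, since the upper bound on $\|w_{i,2}\|$ in their (18) is substituted where their (17) needs a lower bound.

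We keep the term $S^{-1}$ in $K$, which their lower bounds discard. That term compensates for any cancellation between the granular and factor loadings. It also supplies the uniform margin needed for estimation.

For estimation, BM extend the random matrix arguments of Vershynin (2012) in a web appendix and obtain the rate $\sqrt{n/T}$ in their auxiliary Lemma 5. Detection requires only a fixed accuracy, so we neither use nor reprove that rate.

For independent vectors, moment bounds like the one behind our Lemma 1 go back to Rudelson (1999); see Tropp (2015) for an elementary account. Expanding trace moments one summand at a time is a known device, used for instance by Boedihardjo (2015). Its advantage here is that a trace moment is a polynomial, so dependence can be removed by a covariance inequality.

## 5. Conclusion

One bound on the diagonal of the concentration matrix yields the ranking theorem for granular series, with or without common factors. Under BM's stronger loading condition, the column norm ratio can overestimate the number of granular series but cannot underestimate it in the population. A bound on the concentration of the loadings restores exact selection, and so does the use of diagonal entries.

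## Appendix A. Proofs

We drop time subscripts until the proof of Lemma 1. Let $\zeta=v-\Gamma u$. Since $\zeta-\epsilon$ is linear in $(f,g)$,

$$
X=\operatorname{Var}(\zeta-\epsilon)+\Sigma_\epsilon\succ0 .
$$

The vectors $u$ and $\zeta$ are uncorrelated. With $P=X^{-1}$ and $A=(-\Gamma,\ I)$, it follows that

$$
K=\begin{pmatrix}S^{-1}&0\\0&0\end{pmatrix}+A'PA=\begin{pmatrix}S^{-1}+\Gamma'P\Gamma&-\Gamma'P\\-P\Gamma&P\end{pmatrix}. \tag{3}
$$

Put $\delta=\mu_{n-k}(\Sigma_\epsilon)/\mu_1(S)>0$. Multiplying $y$ by a positive scalar changes none of $B,\kappa,\phi,\theta,\rho,\delta$, and no ratio of scores. In Proposition 1 and the proof of Theorem 1 we may therefore assume that $\mu_1(X)=1$. Then $P\succeq I$, $\|P\|=\kappa$ and $\|S^{-1}\|=\theta$.

**Proposition 1.** *Under Assumption 1 and this normalization, $K_{ii}\ge B+\delta$ for all $i\le k$.*

**Proof.** Write $a=(S^{-1})_{ii}$ and $\sigma=\mu_{n-k}(\Sigma_\epsilon)$. Let $\xi$ be the $i$th entry of $\Sigma_g^{-1}g-S^{-1}u$. From $\operatorname{Cov}(u,g)=\Sigma_g$ and $\operatorname{Cov}(\zeta,g)=(\beta-\Gamma)\Sigma_g$ we get

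$$
\operatorname{Cov}(\zeta-\epsilon,\xi)=\beta_i-\Gamma_i,\qquad \operatorname{Var}(\xi)=(\Sigma_g^{-1}-S^{-1})_{ii}\le(s^{-1}-1)a.
$$

Also $\operatorname{Var}(\zeta-\epsilon)\preceq(1-\sigma)I$. The Cauchy–Schwarz inequality for covariances bounds $\|\beta_i-\Gamma_i\|$ and gives

$$
\|\beta_i\|\le\|\Gamma_i\|+\sqrt{s^{-1}-1}\,\sqrt{(1-\sigma)a}.
$$

Applying Cauchy–Schwarz to these two terms,

$$
B\le s\|\beta_i\|^2\le\|\Gamma_i\|^2+(1-\sigma)a\le K_{ii}-\sigma a\le K_{ii}-\delta.\qquad\square
$$

**Proof of Theorem 1.** For any scores, let $G=\min_{i\le k}x_i/\max_{j>k}x_j$. Let $\Delta_1$ and $\Delta_2$ be the ratios of the largest to the smallest score within the granular and the non-granular group. A consecutive ratio inside a group cannot exceed the corresponding $\Delta$. Hence

$$
G>1\Rightarrow\text{rank},\qquad G>\Delta_1\Rightarrow\text{cover},\qquad G>\max(\Delta_1,\Delta_2)\Rightarrow\text{select}. \tag{4}
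$$

Let $W=\min_{i\le k}K_{ii}$ and $H=\mu_k(\Gamma'\Gamma)$. Every hypothesis of the theorem gives $B\ge1$, so $W\ge1$ by Proposition 1. By (3), $W\ge H$. Moreover $\|\Gamma\|^2=\phi H$ and $\|A\|^2=1+\phi H\le\phi(1+H)$.

For $i\le k<j$, formula (3) gives

$$
\begin{aligned}
\|K_i\|^2&\ge K_{ii}^2+\|P\Gamma_i\|^2\ge W^2+H\ge W(1+H),\\
\|K_i\|&\le\theta+\kappa\|A\|\|\Gamma\|\le D\sqrt{W(1+H)},\\
1\le\|K_j\|^2&\le\kappa^2\min\{\phi(1+H),\ 1+\rho^2\}.
\end{aligned}
$$

The last step of the first line is $(W-1)(W-H)\ge0$. Using also $\|K_i\|\ge W$, we find that the column norms satisfy

$$
G^2\ge\frac{W}{\kappa^2\phi},\qquad \Delta_1\le D,\qquad \frac{G}{\Delta_2}\ge\frac{W}{\kappa^2(1+\rho^2)}.
$$

For the diagonal entries, (3) gives $W\le K_{ii}\le\theta+\kappa\phi H\le DW$ and $1\le K_{jj}\le\kappa\le D$. These scores therefore satisfy

$$
G\ge W/\kappa,\qquad \max(\Delta_1,\Delta_2)\le D.
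$$

Now insert $W\ge B+\delta$. In each of (a)–(d), the left side of the required inequality in (4) exceeds the right side by a factor of at least

$$
\sqrt{1+\delta/B}>1. \tag{5}
$$

This proves the theorem. $\square$

**Proof of Lemma 1.** We use the inequality of Davydov (1968). If $U$ is determined by the process up to date $t$, and $V$ by the process from date $t+q$ onward, then

$$
|\operatorname{Cov}(U,V)|\le12\,\alpha(q)^{1/2}(\mathrm EU^4)^{1/4}(\mathrm EV^4)^{1/4}.
$$

Choose $b>0$ such that $n\le T^{1-4b}$ for large $n$. Split the dates $1,\dots,T$ into residue classes modulo $q=\lceil T^b\rceil$. Fix one class, let $Z_m$ be the sum of $z_tz_t'-I$ over its first $m$ dates, and put $M_p(m)=\mathrm E\operatorname{tr}Z_m^{2p}$. Below, $C$ may depend on $p$ and $\tau$, but not on $n$, $T$, $m$ or the class. We claim that for integers $p\ge1$,

$$
M_p(m)\le M_p(m-1)+Cn\,M_{p-1}(m-1)+Cn^{2p}.
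$$

Write $Z_m=Z+zz'-I$ with $Z=Z_{m-1}$. Then $\operatorname{tr}Z_m^{2p}$ is a sum of at most $(3n)^{2p}$ terms $\pm UV$. Here $U$ is a product of at most $2p$ entries of $Z$, and $V$ is a product of at most $4p$ entries of $z$. By Hölder's and Minkowski's inequalities, their $L^4$ norms are at most $CT^{2p}$ and $C$. Replacing $z$ by a copy independent of $Z$ thus changes $M_p(m)$ by at most $C(nT)^{2p}\alpha(q)^{1/2}\le C$. So it suffices to prove the claim with $z$ independent of $Z$.

Expand $(Z+zz'-I)^{2p}$ into words in the letters $Z$, $zz'$ and $-I$. The word $Z^{2p}$ contributes $M_p(m-1)$. The words with exactly one other letter have total trace $2p\operatorname{tr}\{Z^{2p-1}(zz'-I)\}$, which has mean zero.

Consider a word with $j\ge2$ letters other than $Z$, of which $l$ equal $zz'$. Write $|Z|=(Z^2)^{1/2}$. If $l=0$, its trace is at most $\operatorname{tr}|Z|^{2p-j}$. Otherwise its trace is

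$$
\pm\prod_{h=1}^lz'Z^{a_h}z\ \le\ \|z\|^{2(l-1)}\,z'|Z|^{2p-j}z,\qquad \sum_ha_h=2p-j,
$$

by Hölder's inequality in an eigenbasis of $Z$. Assumption 2(ii) and Cauchy–Schwarz give $\mathrm E\{\|z\|^{2(l-1)}(x'z)^2\}\le Cn^{l-1}$ for every unit vector $x$. Apply this to the eigenvectors of $Z$. In both cases, the mean of the trace given $Z$ is at most

$$
Cn^{j-1}\operatorname{tr}|Z|^{2p-j}\le Cn\operatorname{tr}Z^{2p-2}+Cn^{2p},
$$

because $n^{j-2}|\lambda|^{2p-j}\le\lambda^{2p-2}+n^{2p-2}$ for each eigenvalue $\lambda$. This proves the claim.

We have $M_0(m)=n$, $M_p(0)=0$ for $p\ge1$, and $m,n\le T$. Summing the claim over $m$ and using induction on $p$ gives $M_p(m)\le Cn(nT)^p$.

On the event in the lemma, one of the $q$ class sums has norm above $\tau T/q$. By Markov's inequality, this has probability at most

$$
Cqn\,(nq^2/T)^p\le CT^{2-2bp}.
$$

Take $p$ large enough that $2bp\ge2+\eta$. $\square$

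**Proof of Theorem 2.** Assumption 2(i) gives $\delta\ge C_0^{-2}$. Since $\beta\Sigma_g\beta'\preceq\operatorname{Var}(v_t)$, it also gives $B\le C_0^2$. The factor in (5) is thus at least $\omega=\sqrt{1+C_0^{-4}}>1$.

Every population score is at least $1/\|\Sigma\|\ge1/C_0$. By (3), $\|K\|$ is bounded, because $S\succeq\Sigma_g$, $X\succeq\Sigma_\epsilon$ and $\|\Gamma\|\le C_0^2$.

Let $Q=T^{-1}\sum_tz_tz_t'$. If $\|Q-I\|\le\tau\le1/2$, then $\hat K=K^{1/2}Q^{-1}K^{1/2}$ exists and

$$
\|\hat K-K\|\le2\tau\|K\|. \tag{6}
$$

For a sufficiently small fixed $\tau$, every sample score is then within a factor $\omega^{1/5}$ of its population value. The ratios $G$, $G/\Delta_1$ and $G/\Delta_2$ change by a factor of at most $\omega^{4/5}<\omega$, so the required inequality in (4) holds for the sample scores. By Lemma 1, this happens with probability $1-O(T^{-\eta})$. $\square$

## References

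Acemoglu, D., Carvalho, V.M., Ozdaglar, A., Tahbaz-Salehi, A., 2012. The network origins of aggregate fluctuations. Econometrica 80, 1977–2016.

Ahn, S.C., Horenstein, A.R., 2013. Eigenvalue ratio test for the number of factors. Econometrica 81, 1203–1227.

Boedihardjo, M., 2015. Maximum moments of sum of independent random matrices. arXiv:1510.01623.

Brownlees, C., Mesters, G., 2021. Detecting granular time series in large panels. J. Econometrics 220, 544–561.

Davydov, Yu.A., 1968. Convergence of distributions generated by stationary stochastic processes. Theory Probab. Appl. 13, 691–696.

Ditzen, J., Ravazzolo, F., 2022. Dominant drivers of national inflation. arXiv:2212.05841.

Gabaix, X., 2011. The granular origins of aggregate fluctuations. Econometrica 79, 733–772.

Kapetanios, G., Pesaran, M.H., Reese, S., 2021. Detection of units with pervasive effects in large panel data models. J. Econometrics 221, 510–541.

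Parker, J., Sul, D., 2016. Identification of unknown common factors: Leaders and followers. J. Bus. Econom. Statist. 34, 227–239.

Rudelson, M., 1999. Random vectors in the isotropic position. J. Funct. Anal. 164, 60–72.

Sánchez Gómez, J.Á., Mo, W., Zhao, J., Liu, Y., 2025. Hub detection in Gaussian graphical models. arXiv:2505.23707.

Tropp, J.A., 2015. The expected norm of a sum of independent random matrices: An elementary approach. arXiv:1506.04711.

Vershynin, R., 2012. Introduction to the non-asymptotic analysis of random matrices. In: Compressed Sensing. Cambridge University Press, pp. 210–268.
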